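\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{fullpage}
\usepackage{times}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\DontPrintSemicolon

\newcommand{\qed}{\hspace*{0pt}\hfill$\blacksquare$}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\bf Proof}\ \ }{\qed\medskip}

\begin{document}

\title{Testing Distribution Identity in Instance-Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An identity tester receives samples from an unknown distribution on a domain of size $n$, and decides whether it equals a reference distribution or is $\eps$-far from it. Valiant and Valiant (FOCS 2014) found the number of samples $S$ that each individual reference requires, but their tester reads the entire reference. We find the \emph{running time} that each reference requires when its probabilities must be queried one by one, up to constant factors in the time and in $\eps$. A single tester with no prior information attains this time, and even a tester designed for a neighborhood of the reference cannot do better. The optimal time can be polynomially larger than $S$, already for power laws. It is always $O(S^{4/3})$ and $O(S+n^{1/3}\eps^{-8/3})$, and both bounds are tight.
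\end{abstract}

An input consists of two distributions on $[n]=\{1,\ldots,n\}$, which are accessed at unit cost as follows.\footnote{Arithmetic on reals, including roots, also has unit cost, as does tossing a biased coin or drawing a uniform element of $[n]$. Counts are kept in hash tables. Our lower bounds count only samples and queries.}
\begin{itemize}
\item The \emph{reference} $p$ is accessed by \emph{queries}: the algorithm names an element $i$ and learns $p_i$.
\item The distribution $q$ is accessed by drawing independent \emph{samples}.
\end{itemize}
Given $\eps\in(0,1]$, an \emph{identity tester} has to accept when $q=p$ and reject when $\|p-q\|_1\ge\eps$, in each case with probability at least $2/3$.

The first tester with $\tilde O(\sqrt n\cdot\poly(1/\eps))$ samples, due to Batu {\it et al.}\ \cite{BFFKRW}, spends linear time on reading $p$. Onak \cite{Onak} showed that this can be avoided, and that $\tilde O(\sqrt n\cdot\poly(1/\eps))$ time suffices. The sample complexity has since been understood much more finely. It is $\Theta(\sqrt n/\eps^2)$ in the worst case \cite{Pan,VV}, and Valiant and Valiant \cite{VV} determined it for every $p$, up to constant factors in the number of samples and in $\eps$. Recent work removes the constant in $\eps$ (see \cite{Zhang} and the references there). Many references need far fewer than $\sqrt n$ samples, but the testers that achieve this again read all of $p$. We ask whether the running time can match the sample complexity reference by reference. We show that it cannot, and we determine what it is instead.

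For a positive integer $m$, let $\lambda_i=mp_i$ and $u=m/n$. With $\delta$ and $\gamma$ ranging over $[0,1]^n$, define
\begin{align*}
\sigma(p,m)&=\max\Big\{\sum_i p_i\delta_i:\ \sum_i\lambda_i^2\delta_i^4\le1\Big\},\\
\eta(p,m)&=\max\Big\{\sum_i p_i\gamma_i:\ \sum_i(\lambda_i^2+u)\gamma_i^2\le1\Big\},\\
\tau(p,m)&=\max\Big\{\sum_i p_i\delta_i:\ \sum_i(\lambda_i^3+u)\delta_i^4\le1,\ \ \sum_ip_i\delta_i^2\le\eta(p,m)\Big\}.
\end{align*}
All three quantities are nonincreasing in $m$. Let
$$S(p,\eps)=\min\{m:\sigma(p,m)<\eps\},\qquad T(p,\eps)=\min\{m:\sigma(p,m)<\eps\text{ and }\tau(p,m)<\eps\}.$$
The program $\sigma$ is the one behind the bounds of \cite{VV}. If $\max_ip_i\le1/2$, then $S(p,\eps)$ is the sample complexity, up to the constants mentioned above. We prove that $T(p,\eps)$ is the time complexity. Throughout, $C$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:upper}
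There is an identity tester that is given only $n$ and $\eps$, and for all $p$ and $q$ runs in expected time $O(T(q,\eps/C))$.
\end{theorem}

A lower bound has to leave the tester something to read: if the reference is promised to be a relabeling of a fixed vector with distinct entries, then everything can be precomputed. We use the \emph{neighborhood} $\cN(p)$, the set of distributions $r$ that satisfy $r_i\le2p_i$ for all $i$ after some relabeling.

\begin{theorem}\label{thm:lower}
Let $\max_ip_i\le1/2$ and $\eps\le1/C$. Consider any algorithm, possibly depending on $p$, that is an identity tester for the references in $\cN(p)$. There is $r\in\cN(p)$ such that, when both input distributions equal $r$, the expected total number of samples and queries is $\Omega(T(p,C\eps))$.
\end{theorem}

The two bounds match, because $T(r,2\eps)\le T(p,\eps)$ for $r\in\cN(p)$ (Lemma~\ref{lem:basic}). The same bounds hold for the worst-case time over all references in $\cN(p)$ and all $q$, since our tester can be stopped after $O(T(p,\eps/(2C)))$ steps. We do not claim that it rejects each particular $q\ne p$ as fast as possible. The assumption $\max_ip_i\le1/2$ serves only to exclude references close to a point mass, for which fewer than $1/\eps^2$ samples can suffice.

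The characterization tells us how much it costs to access the reference.

\begin{theorem}\label{thm:gap}
\begin{enumerate}
\item[(a)] For all $p$ and $\eps$, with $S=S(p,\eps)$,
$$T(p,\eps)=O\big(\min\{S^{4/3},\ S+n^{1/3}\eps^{-8/3},\ \sqrt n/\eps^2\}\big).$$
\item[(b)] For every small enough constant $\eps$, there is a class of references that can be tested with $O(n^{1/4})$ samples, but requires time $\Omega(n^{1/3})$.
\item[(c)] Let $C'$ be a constant. If an identity tester has expected time at most $C'S(p,\eps/C')+f(n,\eps)$ whenever $q=p$, then $f(n,\eps)=\Omega(n^{1/3}\eps^{-8/3})$, provided $1/\eps$ and $n\eps^4$ are large enough.
\item[(d)] Fix $1<z<\frac{1+\sqrt5}{2}$. Let $p_i\propto i^{-z}$, with $n$ large enough in terms of $\eps$. Then
$$T(p,\eps)=\Theta\Big(\eps^{-\frac{2z-1}{2z-2}\cdot\frac{4z+4}{4z+3}}\Big),\quad\text{which is polynomially larger than}\quad S(p,\eps)=\tilde O\Big(\eps^{-\max\{2,\frac{2z-1}{2z-2}\}}\Big).$$
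\end{enumerate}
\end{theorem}

\section{The Earlier Testers}

Let $N_i$ be the number of occurrences of $i$ among $\Poi(m)$ samples. The tester of Valiant and Valiant \cite{VV} sets aside the heaviest element and a tail of mass $O(\eps)$, and checks that the tail receives few samples. It then compares
$$\sum_i\frac{(N_i-\lambda_i)^2-N_i}{p_i^{2/3}}$$
with a threshold, where the sum is over the remaining elements. Each element that was never sampled contributes $m^2p_i^{4/3}$, and adding up these contributions takes linear time. Onak \cite{Onak} deals with the analogous sums in \cite{BFFKRW} by finding all heavy elements in the sample and estimating the mass of the light ones from uniformly random queries. Both steps take about $\sqrt n$ time on every reference.

The following informal example explains the obstacle, and also the programs $\eta$ and $\tau$. Suppose that the reference appears to have $k$ elements of probability about $1/k$. It could in fact have $k/(1-\delta^2)$ of them, with $q_i=(1\pm\delta)p_i$. For a suitable proportion of the two signs, the expected numbers of samples and of pairwise collisions are the same in both situations. To see the difference, a tester needs three-way collisions or uniform queries. This is the first constraint in $\tau$.

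The tester has one more option. The extra elements carry reference mass about $\delta^2$, and since $p$ sums to one, this mass is missing elsewhere. The quantity $\eta$ is the mass that can be missing without being noticed, which gives the second constraint in $\tau$. In particular, a tail of mass $\eps^2$ is irrelevant to the sample complexity, yet it can determine the running time.

Several of our ingredients are known. Statistics of $\chi^2$ type come from \cite{VV,ADK}, and the use of uniform queries comes from \cite{Onak}. Batu and Canonne \cite{BC} and Diakonikolas, Kane, and Stewart \cite{DKS} test uniformity on an unknown support by comparing second and third moments, and they estimate norms by waiting for collisions. Within a single bucket, our hard instance is a variant of the one in \cite{DKS}. Two- and three-way collisions are also used to check probabilities claimed by a prover \cite{HR,Her}. Finally, $\eta$ is related to estimating a sum from weighted and uniform samples \cite{MPX,BT,BMP}. The term $n^{1/3}\eps^{-8/3}$ is the bound of Beretta and T\v{e}tek \cite{BT} at accuracy $\eps^2$. We know of no earlier instance-by-instance characterization of the running time of identity testing, and of no earlier polynomial separation from the sample complexity in this model.

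We will use the following properties of the programs.

\begin{lemma}\label{lem:basic}
We have $\sigma(p,m)\ge m^{-1/2}$ and $\sigma(p,m)\ge\eta(p,m)$. If $r\in\cN(p)$, then each of $\sigma,\eta,\tau$ at $(r,m)$ is at most twice its value at $(p,m)$.
\end{lemma}

\begin{proof}
For the first two claims, take $\delta_i=m^{-1/2}$ and $\delta=\gamma$, respectively. For the last, assume $r_i\le2p_i$, and multiply the $i$-th coordinate of an optimal vector for $r$ by $r_i/(2p_i)$, where $0/0=0$. Evaluated at $p$, the new vector has half the objective value, and the sums that must be at most $1$ do not increase. This proves the claim for $\sigma$ and $\eta$. In the case of $\tau$, the new vector also satisfies $\sum_ip_i\delta_i^2\le\eta(r,m)/2\le\eta(p,m)$.
\end{proof}

\section{Our Tester}

The tester rests on two observations.
\begin{itemize}
\item There is a statistic that can be computed from the observed elements alone, and whose mean always bounds the distance from above. Its mean is small when $q=p$ and $m$ is large enough.
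\item If some $m$ does not appear to be large enough, we obtain a candidate solution to the programs for $q$. Its constraints can be checked by waiting for a collision or for a successful uniform query. If this happens early, then $q\ne p$. If it does not, then $T(q,\cdot)$ is large, and we can afford to continue.
\end{itemize}

Let $C_0$ be a large constant, and let $\xi\in(\eps/(4C_0),\eps/C_0]$ be a power of $1/4$. The statistic has two parameters, $m\ge\xi^{-2}$ and $h\in H=\{\xi^2,4\xi^2,16\xi^2,\ldots,\xi\}$. One should think of $h$ as a guess for $\eta$. Put $s=m\xi$ and $v=\xi/h$, and define
$$a_i=\min\Big\{1,\frac1{(s\lambda_i)^{1/3}}\Big\},\qquad
b_i=\min\Big\{\frac1v,\Big(\frac{\lambda_i}{s(\lambda_i^3+u)}\Big)^{1/3}\Big\},\qquad
g_i=\min\Big\{1,\frac{v\lambda_i}{s(\lambda_i^2+u)}\Big\},$$
where $a_i=1$ if $\lambda_i=0$. These numbers lie in $[0,1]$, can be computed from $p_i$, and satisfy
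\begin{equation}\label{eq:dual}
\lambda_i^2a_i^4\le\frac{p_ia_i}{\xi},\qquad(\lambda_i^3+u)b_i^4\le\frac{p_ib_i}{\xi},\qquad(\lambda_i^2+u)g_i^2\le\frac{p_ig_i}{h}.
\end{equation}
Let $d_i=\max\{a_i,b_i\}$. Call $i$ \emph{direct} if $d_i<1$ and $\lambda_i\le sd_i^3(\lambda_i^3+u)$.

Draw $\Poi(m)$ samples from $q$ and $\Poi(m)$ uniform elements of $[n]$, and query $p$ at all of them. The respective counts $N_i\sim\Poi(mq_i)$ and $U_i\sim\Poi(u)$ are independent. Let
$$A_i=\frac{N_i(N_i-1)}{\lambda_i}-2N_i,\qquad B_i=\frac{\lambda_iU_i}{u},\qquad
\Gamma_i=\frac{N_i(N_i-1)(N_i-2)}{\lambda_i^2}-\frac{2N_i(N_i-1)}{\lambda_i}+N_i,$$
$$Z_i=\begin{cases}(A_i+B_i)/d_i&\text{if $i$ is direct and }\lambda_i^3\le u,\\ \Gamma_i/d_i&\text{if $i$ is direct and }\lambda_i^3>u,\\0&\text{otherwise,}\end{cases}
\qquad
Y_i=\begin{cases}\lambda_i+(1-g_i)A_i&\text{if }\lambda_i^2>u,\\ \lambda_i-(1-g_i)B_i&\text{otherwise.}\end{cases}$$
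Here $A_i$ and $\Gamma_i$ are used only when $\lambda_i>0$. The statistic is
$$X=\sum_iX_i,\qquad\text{where}\quad X_i=(d_i+g_i)N_i+Z_i+vY_i.$$
Since $p$ sums to one, $X=vm+\sum_i(X_i-v\lambda_i)$. The terms with $N_i=U_i=0$ vanish in this expression, so $X$ can be computed in expected time $O(m)$.

\begin{lemma}\label{lem:stat}
For all $p$ and $q$,
$$\E X\ge\frac m2\|p-q\|_1\qquad\text{and}\qquad\Var X=O\big(s\,\E X+s^{1/3}(\E X)^{5/3}\big).$$
If $q=p$, then $\E X=m\sum_ip_i\big(d_i+(1+v)g_i\big)$.
\end{lemma}

\begin{proof}
Fix $i$ and omit it from the notation. Let $\mu=mq_i$, $x=\mu-\lambda$, and $e=\E X_i$. We have $\E A=x^2/\lambda-\lambda$, $\E B=\lambda$, and $\E\Gamma=\mu x^2/\lambda^2$. Hence $e$ is the sum of the following nonnegative terms:
\begin{itemize}
\item $(d+g)\mu+vg\lambda$, always;
\item $x^2/(\lambda d)$ or $\mu x^2/(\lambda^2d)$, if $i$ is direct, according to whether $\lambda^3\le u$ or not;
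\item $v(1-g)x^2/\lambda$, if $\lambda^2>u$.
\end{itemize}
This gives the formula for $q=p$.

For the lower bound on $\E X$, it suffices to show that $e\ge x$ when $x>0$. If $d=1$, then $e\ge\mu$. If $i$ is direct, then $e\ge\lambda d+x^2/(\lambda d)\ge2x$. Note that $d\ge a$ implies
\begin{equation}\label{eq:d}
1/\lambda\le sd^3\qquad\text{whenever }d<1.
\end{equation}
So in the remaining case, $\lambda/(\lambda^3+u)>sd^3\ge1/\lambda$. This gives $\lambda^2>u$. As $b\le d$, it also forces $b=1/v$, so $v\ge1/d$. Therefore $e\ge gx+(1-g)\big(\lambda d+x^2/(\lambda d)\big)\ge x$.

We turn to the variance. The unbiased estimator of a polynomial $f(\mu)$ from $N\sim\Poi(\mu)$ has variance $\sum_{j\ge1}\mu^jf^{(j)}(\mu)^2/j!$, as one sees by comparing coefficients in $\E[(1+y)^N(1+z)^N]=\exp(\mu y+\mu z+\mu yz)$. Thus
$$\Var A=\frac{4\mu x^2+2\mu^2}{\lambda^2},\qquad\Var B=\frac{\lambda^2}u,\qquad\Var\Gamma=\frac{\mu x^2(3\mu-\lambda)^2+2\mu^2(3\mu-2\lambda)^2+6\mu^3}{\lambda^4}.$$
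The variable $X_i$ is a constant plus at most four multiples of $N,A,B,\Gamma$. We show that each of them, when it is present, has variance $O(se+s^{1/3}e^{5/3})$. Summing over $i$ then proves the lemma, because $\sum_ie_i^{5/3}\le(\sum_ie_i)^{5/3}$.

From $\lambda\le m\le s^2$ we get $1/d\le s$, and we also have $1\le v\le s$. The multiples that contain the factor $1-g$ vanish unless $g<1$. So in addition to (\ref{eq:d}), the definitions give
\begin{align*}
\lambda/u&\le2sd^3\ \text{ if $B/d$ is present},&v\lambda/u&\le2sg\ \text{ if $v(1-g)B$ is present},\\
1/\lambda^2&\le2sd^3\ \text{ if $\Gamma/d$ is present},&v/\lambda&\le2sg\ \text{ if $v(1-g)A$ is present}.
\end{align*}
First, $\Var((d+g)N)\le2e$ and $\Var(v(1-g)B)\le2s\cdot vg\lambda\le2se$. Next, $\Var(B/d)\le2s\lambda d\le8se$, since either $\mu\ge\lambda/2$ or $x^2/(\lambda d)\ge\lambda/4$. Three multiples remain. If $\mu\le2\lambda$, then
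\begin{align*}
\Var(A/d)&=O\Big(\frac{x^2}{\lambda d^2}+\frac{\mu}{\lambda d^2}\Big)=O(e/d+s\mu d),\\
\Var(\Gamma/d)&=O\Big(\frac{\mu x^2}{\lambda^2d^2}+\frac{\mu}{\lambda d^2}+\frac{\mu}{\lambda^2d^2}\Big)=O(e/d+s\mu d),\\
\Var(v(1-g)A)&=O(ve+v^2)=O(ve+s\cdot vg\lambda),
\end{align*}
and each bound is $O(se)$. If $\mu>2\lambda$, then $\mu/2\le x\le\mu$. For the three multiples in the same order, let $(j,w)$ be $(2,\frac1{\lambda d})$, $(3,\frac1{\lambda^2d})$, and $(2,\frac{v(1-g)}\lambda)$. In each case $w\le2s$ and $w\mu^j\le4e$, and the variance is
$$O\big(w^2\mu^j+w^2\mu^{2j-1}\big)=O\big(se+s^{1/j}e^{2-1/j}\big).$$
It remains to note that $s^{1/2}e^{3/2}\le se+s^{1/3}e^{5/3}$.
\end{proof}

We now describe how $m$ and $h$ are found. The complete tester is Algorithm~\ref{alg:main}. Its stage $k=0,1,\ldots$ examines the value $m_k=4^k/\xi^2$, but spends only $O(t_k)$ time on doing so, where $t_k=2^k/\xi^2$.

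Consider the vectors $a$, $b^h$, and $g^h$ for $m=m_k$ and $h\in H$, where the superscript shows the dependence on $h$. Assign to them the \emph{thresholds} $\xi$, $\xi$, and $h$, respectively. For each such vector $\phi$, the stage computes an empirical estimate $\hat\phi$ of $\bar\phi=\sum_iq_i\phi_i$. It uses $C_2t_k$ samples for $a$, and $C_2t_k/2^l$ samples for each of $b^h$ and $g^h$, where $h=4^l\xi^2$. This is $O(t_k)$ samples in total.

The stage is \emph{accurate} if $|\hat\phi-\bar\phi|\le\frac14\max\{\bar\phi,\theta\}$ for every $\phi$, where $\theta$ is the threshold of $\phi$. The number of samples times the threshold is at least $C_22^{k+l}$, with $l=0$ for $a$. So for a large constant $C_2$, the Chernoff bound and a union bound give
\begin{equation}\label{eq:acc}
\Pr[\text{stage $k$ is not accurate}]\le\exp(-2^k)/100.
\end{equation}
Call $\phi$ \emph{small} if $\hat\phi\le\theta$, and \emph{large} otherwise. For a large $\phi$, let $\tilde\phi=(\theta/\hat\phi)\phi$. In an accurate stage,
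\begin{equation}\label{eq:sl}
\bar\phi\le2\theta\ \text{ if $\phi$ is small},\qquad\qquad\theta/2\le\sum_iq_i\tilde\phi_i\le2\theta\ \text{ if $\phi$ is large}.
\end{equation}

The stage \emph{succeeds} if $a$ is small and, for some $h$, both $b^h$ and $g^h$ are small. Otherwise it \emph{fails}, and we define its \emph{load} $L(t)$ by the first of the following rules that applies.
\begin{enumerate}
\item If $a$ is large, let $\delta=\tilde a$ and $L(t)=\sum_i(tq_i)^2\delta_i^4$.
\item If $g^\xi$ is large, let $\gamma=\tilde g^\xi$ and $L(t)=\sum_i\big((tq_i)^2+t/n\big)\gamma_i^2$.
\item Take the least $h$ for which $g^h$ is small. Then $b^h$ is large. The entries of $b^{\xi^2}$ are at most $\xi$, so $h>\xi^2$, and $g^{h/4}$ is large. Let $\delta=\tilde b^h/4$, $\gamma=\tilde g^{h/4}$, and
$$L(t)=\sum_i\big((tq_i)^2+t/n\big)\gamma_i^2+\sum_i\big((tq_i)^3+t/n\big)\delta_i^4.$$
\end{enumerate}
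The load is a sum of at most four terms. Each has the form $\sum_i(tq_i\psi_i)^j$ with $j\in\{2,3\}$, or the form $\frac tn\sum_i\psi_i$, where $\psi_i\in[0,1]$ can be computed from $p_i$. The \emph{watch} of the stage runs in rounds, and in each round it does the following, separately for each term.
\begin{itemize}
\item For a term of the first form, it draws a sample $i$ and keeps it with probability $\psi_i$. It raises an \emph{alarm} if some element has now been kept $j$ times.
\item For a term of the second form, it draws a uniform $i\in[n]$ and raises an alarm with probability $\psi_i$.
\end{itemize}

\begin{algorithm}[t]
\caption{The instance-optimal tester (every step uses fresh randomness)}
\label{alg:main}
\For{$k=0,1,2,\ldots$}{
Estimate the means of $a$, $b^h$, and $g^h$ for $m=m_k$ and all $h\in H$\;
If the stage succeeds, fix an $h$ for which it does, and leave the loop\;
Run the watch of stage $k$ for $\lfloor t_k/100\rfloor$ rounds, and {\bf REJECT} at the first alarm\;
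}
If $k>0$, run the watch of stage $k-1$ for $\lfloor m_{k-1}/100\rfloor$ rounds, and {\bf REJECT} at the first alarm\;
Compute $X$ with parameters $m_k$ and $h$\;
{\bf ACCEPT} if $X\le C_1m_k\xi$, and {\bf REJECT} otherwise\;
\end{algorithm}

\begin{lemma}\label{lem:watch}
Let $T=T(q,\xi/8)$, and suppose that stage $k$ is accurate and fails. Then its watch runs for $t$ rounds without an alarm with probability $O(\exp(-\Omega(t/T)))$. If $q=p$ and $t\le m_k$, then it raises an alarm within $t$ rounds with probability at most $4t/m_k$.
\end{lemma}

\begin{proof}
We first show that $L(T)>1$. Suppose not, and apply (\ref{eq:sl}). Under Rule~1, $\delta$ shows that $\sigma(q,T)\ge\xi/2$. Under Rule~2, $\gamma$ shows that $\sigma(q,T)\ge\eta(q,T)\ge\xi/2$. Under Rule~3, $\gamma$ shows that $\eta(q,T)\ge h/8$. Moreover, $b^h_i\le h/\xi$ gives $\sum_iq_i\delta_i^2\le\frac1{16}\cdot\frac h\xi\cdot2\xi=h/8$, so $\delta$ shows that $\tau(q,T)\ge\xi/8$. Each conclusion contradicts the definition of $T$.

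Hence some term of $L(T)$ is at least $1/4$. If it has the second form, an alarm occurs within $T$ rounds with probability at least $1-\exp(-1/4)$. If it has the first form, consider $\Poi(T)$ rounds. The numbers of times the elements are kept are independent $\Poi(Tq_i\psi_i)$ variables, and $\Pr[\Poi(y)\ge j]\ge\min\{1,y^j\}/20$ for $j\le3$. So an alarm occurs with probability at least $c=1-\exp(-1/80)$. By Markov's inequality, it occurs within $2T/c$ rounds with probability at least $c/2$. Applying this to disjoint blocks of rounds proves the first claim.

By a union bound, the probability of an alarm within $t$ rounds is at most $L(t)$, and $L(t)\le(t/m_k)L(m_k)$ for $t\le m_k$. The inequalities (\ref{eq:dual}) remain true when the vectors are scaled down. If $q=p$, then summing them over $i$ and using (\ref{eq:sl}) gives $L(m_k)\le4$.
\end{proof}

We can now prove Theorem~\ref{thm:upper}. Suppose that $q=p$. By (\ref{eq:acc}), some stage is inaccurate with probability at most $0.01$. By Lemma~\ref{lem:watch}, the watch of an accurate stage raises an alarm in Step~4 or~5 with total probability at most $0.04\sum_k2^{-k}+0.04=0.12$. If the successful stage is accurate, then (\ref{eq:sl}) and Lemma~\ref{lem:stat} give $\E X\le8s$ and $\Var X=O(s^2)$. For a large constant $C_1$, Step~7 then accepts with probability at least $0.99$. Altogether, the tester rejects with probability at most $0.14$.

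Suppose that $\|p-q\|_1\ge\eps$. Whatever parameters are used in Step~6, Lemma~\ref{lem:stat} gives $\E X\ge C_0s/2$ and $\Var X=O(C_0^{-1/3})(\E X)^2$. For $C_0$ large enough, Chebyshev's inequality shows that the tester accepts with probability at most $0.01$.

Finally, let $p$ and $q$ be arbitrary, and let $T=T(q,\xi/8)$. By Lemma~\ref{lem:basic}, $T\ge\xi^{-2}$. Stage $k+1$ is reached only if stage $k$ fails and its watch stays silent. By (\ref{eq:acc}) and Lemma~\ref{lem:watch}, the expected cost of the loop is
$$O\Big(t_0+\sum_kt_{k+1}\big(\exp(-2^k)+\exp(-\Omega(t_k/T))\big)\Big)=O(T).$$
If the loop ends at $k=0$, Steps~5--7 cost $O(\xi^{-2})$. If it ends at $k>0$ and stage $k-1$ was accurate, then Step~5 has expected cost $O(T)$, and Steps~6--7 have expected cost $O(m_k\exp(-\Omega(m_k/T)))=O(T)$. The runs in which stage $k-1$ was inaccurate contribute $O(\sum_km_k\exp(-2^{k-1}))=O(\xi^{-2})$. This proves the theorem. By Markov's inequality, the error bound $0.14$ also leaves room to stop and reject after a large multiple of the expected time for $q=p$, as claimed after Theorem~\ref{thm:lower}.

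\section{Our Lower Bound}

We prove Theorem~\ref{thm:lower}. Let $m=T(p,C\eps)-1$, which is positive because $\sigma(p,1)=1$. Write $\sigma,\eta,\tau$ for the values at $(p,m)$, so that $\max\{\sigma,\tau\}\ge C\eps$. Suppose that for every $r\in\cN(p)$, the algorithm uses at most $m/100$ samples and queries in expectation on the input $(r,r)$. Make it reject whenever it is about to exceed $m/8$ of them. It still accepts each $(r,r)$ with probability at least $7/12$, and it accepts each $\eps$-far input with a reference in $\cN(p)$ with probability at most $1/3$. We show that this gap of $1/4$ is impossible.

We choose a small constant $\alpha$, then a large constant $K$, and then $C$. The constants in the $O(\cdot)$ notation do not depend on these choices. The distance between two random objects means the total variation distance between their laws. We use Pinsker's inequality and three facts about Poisson distributions.
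\begin{itemize}
\item[(P1)] If $P_y$ is the mass function of $\Poi(y)$, then $\sum_xP_{y'}(x)P_{y''}(x)/P_y(x)=\exp\big((y'-y)(y''-y)/y\big)$.
\item[(P2)] The Kullback--Leibler divergence of $\Poi(y')$ from $\Poi(y)$ is at most $(y'-y)^2/y$.
\item[(P3)] If $k\le k'\le k+1$, the distance between $\Bin(k,\pi)$ and $\Poi(k'\pi)$ is at most $2\pi$.
\end{itemize}
The first two are direct calculations. The third follows from the bound $\pi$ for $k'=k$, due to Barbour and Hall \cite{BH}.

When $\sigma$ dominates, we can fix the reference and follow the argument of \cite{Pan,VV}.

\begin{lemma}\label{lem:sigma}
The gap is impossible if $\tau\le K\sigma$.
\end{lemma}

\begin{proof}
Here $\sigma\ge C\eps/K$. The reference is $p$, so queries give no information.

Suppose that $\sigma\le K/\sqrt m$. Since $\max_ip_i\le1/2$, some set has mass in $[1/4,3/4]$. Obtain $q$ by moving mass $1/(10\sqrt m)$ proportionally from this set to its complement. Then $\|p-q\|_1\ge\sigma/(5K)\ge\eps$. The $\chi^2$-divergence of $q$ from $p$ is at most $4/(75m)$, so the distance between $\lfloor m/8\rfloor$ samples from $p$ and from $q$ is less than $0.1$.

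Suppose that $\sigma>K/\sqrt m$, so $m>K^2$. Let $\delta$ attain $\sigma$, let $\mu_i=\lambda_i(1\pm\alpha\delta_i)$ with independent random signs, and let $q=\mu/\|\mu\|_1$. By (P1), the $\chi^2$-divergence of the counts $N_i\sim\Poi(\mu_i)$ from the counts $N_i\sim\Poi(\lambda_i)$ is
$$\prod_i\cosh(\alpha^2\lambda_i\delta_i^2)-1\le\exp(\alpha^4/2)-1.$$
In both cases, the counts supply $m/8$ samples except with probability $O(1/m)$. Since $\lambda_i\delta_i\le\sqrt{\lambda_i}\le\sqrt m$, the variance of $\|\mu\|_1$ is at most $\alpha^2m^{3/2}\sigma$. So $\|\mu\|_1$ is within $\alpha m\sigma/2$ of $m$, except with probability $4/K$. In that event, $m\|p-q\|_1\ge\|\mu-\lambda\|_1-\big|\|\mu\|_1-m\big|\ge\alpha m\sigma/2\ge m\eps$. Hence the gap is $O(\alpha+1/K)$.
\end{proof}

From now on, $\tau>K\sigma$. In particular, $\tau\ge C\eps$ and $m>K^2$. We will delete random elements from the reference, and spend the freed mass on new elements that conceal a perturbation of $q$. The next lemma prepares a reference $r$ in which there is room to do so.

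\begin{lemma}\label{lem:prep}
We have $u\le\alpha^3$. Moreover, there are a distribution $r$, a partition of $[n]$ into sets $D$, $W$, and $G_j$ for $j\in J$, integers $k_j\ge0$, and numbers $\ell_j>0$ and $\bar\delta_j,\gamma_i\in[0,1]$, with the following properties.
\begin{enumerate}
\item[(a)] $r_i\le2p_i$ for all $i$, $r$ vanishes on $W$, and $|W|\ge n/10$.
\item[(b)] $G_j$ consists of $k_j$ elements with $mr_i=\ell_j$ and $k_j$ elements with $r_i=0$. All of them satisfy $\ell_j\le2\lambda_i$.
\item[(c)] $u\le\ell_j$ for all $j$, $\sum_j\ell_j\le4\alpha$, and $|J|\le\alpha^2n$.
\item[(d)] $\sum_jk_j(\ell_j^3+u)\bar\delta_j^4\le1$, \ $\sum_jk_j\ell_j\bar\delta_j^2\le m\eta$, \ and \ $\sum_jk_j\ell_j\bar\delta_j\ge m\tau/60$.
\item[(e)] $\sum_{i\in D}((mr_i)^2+u)\gamma_i^2\le4$, \ $\sum_{i\in D}r_i\gamma_i\ge\eta/4$, \ and $\gamma_i=0$ unless $0<\lambda_i\le1$.
\end{enumerate}
\end{lemma}

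\begin{proof}
Let $\delta$ attain $\tau$, and let $R=\{i:\lambda_i^3+u\le\alpha\lambda_i^2\}$. The restriction of $\alpha^{1/4}\delta$ to the complement of $R$ is feasible for $\sigma$. So that complement contributes at most $\alpha^{-1/4}\sigma\le\tau/2$ to $\tau$, and
$$\Delta:=\sum_{i\in R}\lambda_i\delta_i\ge m\tau/2\ge Km\sigma/2\ge K/2.$$
Each $i\in R$ has $\sqrt{u/\alpha}\le\lambda_i\le\alpha$. Hence $u\le\alpha^3$ and $|R|\le m\sqrt{\alpha/u}=n\sqrt{\alpha u}\le\alpha^2n$.

We next show that heavy elements contribute little to $\eta$. Let $\Lambda=\sum_{i\in R}\lambda_i\ge1$. The vector equal to $\Lambda^{-1/2}$ on $R$ and to $0$ elsewhere is feasible for $\eta$, so $m\eta\ge\sqrt\Lambda$. By Cauchy--Schwarz, $\Delta^2\le\Lambda\cdot m\eta\le(m\eta)^3$. Let $z$ be the number of elements with $\lambda_i>1$. The vector equal to $\lambda_i^{-1/2}z^{-1/4}$ on them shows that $m\sigma\ge z^{3/4}$. Therefore $\sqrt z\le(2\Delta/K)^{2/3}\le m\eta/2$. If $\gamma$ attains $\eta$, these elements contribute at most $\sqrt z$ to $\sum_i\lambda_i\gamma_i$, again by Cauchy--Schwarz. Set $\gamma_i=0$ on them, and wherever $\lambda_i=0$. We still have $\sum_ip_i\gamma_i\ge\eta/2$.

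Partition $R$ into buckets $R_j=\{i\in R:2^{-j}\le\lambda_i<2^{1-j}\}$, and let $J$ index the nonempty ones. Let $k_j=\lfloor|R_j|/10\rfloor$, and let $\bar\delta_j$ be the average of $\delta$ on $R_j$. Give element $i$ the weight $p_i+p_i\gamma_i/\sum_{i'}p_{i'}\gamma_{i'}$. Let $G_j$ consist of the $2k_j$ elements of least weight in $R_j$, and let $W$ consist of the $\lfloor(n-|R|)/5\rfloor$ elements of least weight outside $R$. These sets have total weight at most $2/5$. So the set $D$ of all other elements carries at least $3/5$ of both $\sum_ip_i$ and $\sum_ip_i\gamma_i$.

Put $r_i=\kappa p_i$ on $D$, put $mr_i=\ell_j:=\kappa2^{-j}$ on half of each $G_j$, and put $r_i=0$ elsewhere. Here $\kappa\in[1,5/3]$ is the normalizing factor. Properties (a), (b), (c), and (e) follow from the bounds above and from $n\ge m>K^2$. The first two inequalities in (d) follow from the constraints on $\delta$ by Jensen's inequality, since $\kappa^3\le10$. The last sum in (d) is at least $\Delta/20-2\alpha\ge\Delta/30\ge m\tau/60$.
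\end{proof}

The \emph{yes-instance} has the reference $r$ and the rates $\mu=mr$. We now construct a random \emph{no-instance}, which has a reference $r'$ and its own rates $\mu$. In both instances, $q=\mu/\|\mu\|_1$. For $\theta\in[0,\alpha]$, let
$$M(\theta)=\sum_jk_j\ell_j\frac{\theta^2\bar\delta_j^2}{1-\theta^2\bar\delta_j^2},\qquad\text{and let }M=M(\alpha).$$
By (d), $M\le2\alpha^2m\eta$. By (d), Cauchy--Schwarz, and $\sum_jk_j\ell_j\le m$, we also have $M\ge\alpha^2m\tau^2/3600\ge\alpha^2K^2/3600\ge1/\alpha$. Define $\zeta$ by $\zeta\sum_{i\in D}mr_i\gamma_i=M/2$. By (e), $\zeta\le4\alpha^2$.
\begin{enumerate}
\item \emph{Delete} each $i\in D$ independently with probability $\zeta\gamma_i$. A deleted element gets $r'_i=\mu_i=0$. Any other element of $D$ gets $r'_i=r_i$ and $\mu_i=mr_i/(1-\zeta\gamma_i)$.
\item Let $F$ be the sum of $mr_i$ over the deleted elements. If $M/4\le F\le M$, choose $\theta\in[\alpha/2,\alpha]$ with $M(\theta)=F$. This is possible because $M(\alpha/2)\le M/4$. Otherwise the construction is invalid, and we set $\theta=\alpha$ for definiteness. Put $y_j=\theta\bar\delta_j$.
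\item In each $G_j$, and for each of the two signs, give $k_j^\pm=\lfloor k_j/(2(1\pm y_j))\rfloor$ elements the values $mr'_i=\ell_j$ and $\mu_i=(1\pm y_j)\ell_j$. Add at most two \emph{fillers}, with $\mu_i=0$ and $mr'_i\le\ell_j$, to make the sum of $mr'_i$ over $G_j$ exactly $k_j\ell_j/(1-y_j^2)$. This uses $\lceil k_j/(1-y_j^2)\rceil\le2k_j$ elements.
\item All remaining elements get $r'_i=\mu_i=0$.
\end{enumerate}

\begin{lemma}\label{lem:far}
With probability $1-O(\alpha)$, the no-instance satisfies $r'\in\cN(p)$, $\|\mu\|_1\ge m/2$, and $\|r'-q\|_1\ge\eps$.
\end{lemma}

\begin{proof}
An element that can be deleted has $mr_i\le2$. So $\E F=M/2$ and $\Var F\le M$, and the construction is invalid with probability at most $16/M\le16\alpha$. If it is valid, Step~3 adds exactly the mass that Step~1 removes. Then $r'$ is a distribution, and $r'_i\le2p_i$ for all $i$.

The sum $\sum_{i\in D}\mu_i$ has mean $\sum_{i\in D}mr_i$ and variance at most $2M\le4\alpha^2m$. The sum of $\mu_i$ over $G_j$ is within $2\ell_j$ of $k_j\ell_j$. Hence $\big|\|\mu\|_1-m\big|\le2\sqrt m$, except with probability $4\alpha^2$. Since $k_j^++k_j^-\ge k_j-2$, we then get
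$$m\|r'-q\|_1\ge\sum_j(k_j-2)\ell_jy_j-2\sqrt m\ge\frac{\alpha m\tau}{120}-3\sqrt m\ge\frac{\alpha m\tau}{200}\ge m\eps,$$
where we used $\tau\ge K/\sqrt m$ and $\tau\ge C\eps$.
\end{proof}

Given an instance, draw independent $N_i\sim\Poi(\mu_i)$ and $U_i\sim\Poi(u)$. An element is \emph{visible} if $N_i+U_i>0$. The \emph{view} is the multiset that contains, for each visible element, the triple consisting of its reference probability, $N_i$, and $U_i$.

\begin{lemma}\label{lem:view}
The distance between the views of the yes-instance and the no-instance is $O(\alpha)$.
\end{lemma}

\begin{proof}
Some filler is visible with probability at most $2u|J|\le8\alpha$, so we may ignore the fillers. In both instances, the view is then the same function of the following three parts.

\smallskip\noindent\emph{The elements of $D$.} This part lists $(N_i,U_i)$ for each $i\in D$, with $(0,0)$ recorded for a deleted element. Its coordinates are independent. Fix $i$ with $\pi=\zeta\gamma_i>0$, and let $l=mr_i\le2$. By (P1), the $\chi^2$-divergence of this coordinate in the no-instance from the same coordinate in the yes-instance is
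$$\pi^2\exp(l+u)+2\pi(1-\pi)\exp\Big(-\frac{l\pi}{1-\pi}\Big)+(1-\pi)^2\exp\Big(\frac{l\pi^2}{(1-\pi)^2}\Big)-1.$$
Expand the exponentials. The constant terms cancel, and so do the terms linear in $l$, which are $(\pi^2-2\pi^2+\pi^2)l$. What remains is $O(\pi^2(l^2+u))$. By (e), these bounds sum to $O(\zeta^2)$, so the distance for this part is $O(\alpha)$.

\smallskip\noindent\emph{The buckets.} This part gives, for each $j$, the multiset of pairs $(N_i,U_i)$ of the visible elements of $G_j$ that have $\mu_i>0$. Condition on the deleted set, fix $j$, and omit it from the notation. There is one group of $k$ identical elements in the yes-instance, and there are two groups, of sizes $k^\pm$, in the no-instance. Each element is visible with probability $O(\ell)$. By (P3), at a cost of $O(\ell)$ in distance, we may replace the group sizes by independent Poisson variables with means $k$ and $k/(2(1\pm y))$. The total cost over all $j$ is $O(\alpha)$.

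Now the multiplicities of the pairs $(x,x')\ne(0,0)$ are independent Poisson variables. Their means are $kP_\ell(x)P_u(x')$ in the yes-instance. In the no-instance, they are multiplied by
$$\rho_x=\frac12\sum_\pm(1\pm y)^{x-1}\exp(\mp\ell y).$$
We have
$$\rho_0=1+O(y^2),\qquad\rho_1=\cosh\ell y=1+O(\ell^2y^2),\qquad\rho_2=\cosh\ell y-y\sinh\ell y=1+O(\ell y^2).$$
For $x\ge3$, $\rho_x$ is an even power series in $y$ with constant term $1$, and the absolute values of its coefficients sum to $O(2^x)$. So $\rho_x=1+O(2^xy^2)$. By (P2), the divergence for bucket $j$ is at most
$$ku(\rho_0-1)^2+k\sum_{x\ge1}\frac{\ell^x}{x!}(\rho_x-1)^2=O\big(k(u+\ell^3)y^4\big).$$
By (d), these bounds sum to $O(\alpha^4)$. So the distance for this part is $O(\alpha)$, for every deleted set.

\smallskip\noindent\emph{The zeros.} This part is the multiset of the nonzero values $U_i$ of the deleted elements and of the elements outside $D$ with reference probability $0$. Let $z$ and $z'$ be the numbers of such elements in the two instances. Then $z\ge n/10$. By (P2) and (P3), the distance given the deleted set is $O(u+|z'-z|\sqrt{u/n})$. Furthermore,
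$$\E|z'-z|\le\zeta\sum_{i\in D}\gamma_i+2\alpha^2\sum_jk_j\bar\delta_j^2+|J|.$$
Both sums are $O(\sqrt{n/u})$, by (d), (e), and Cauchy--Schwarz. By (c), $|J|^2\le\alpha^2n\cdot4\alpha/u$. So the expected distance for this part is $O(\alpha)$.

\smallskip
Given the deleted set, the three parts are independent. We can therefore replace the last two parts of the no-instance by independent copies of those of the yes-instance, at a total cost of $O(\alpha)$. Replacing the first part then costs another $O(\alpha)$.
\end{proof}

To finish the proof of Theorem~\ref{thm:lower}, we use the view to simulate the algorithm on a uniformly random relabeling of the instance. Put the $\sum_iN_i$ occurrences in random order, and use the first $\lfloor m/8\rfloor$ of them as the samples. Give distinct random labels to the elements that occur in these samples. At least $n/2$ elements remain. Those among them with $U_i>0$, listed in random order, form an initial segment of a uniformly random ordering of all the remaining elements. Whenever the algorithm queries an unassigned label, assign that label to the next element of the list. The view contains the answers to all queries.

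The simulation is exact unless it runs out of occurrences or of list elements. The number of occurrences is Poisson with mean at least $m/2$, and the length of the list is binomial with mean at least $(n/2)(1-\exp(-u))\ge m/4$. So it runs out with probability $O(1/m)=O(\alpha)$. By Lemmas~\ref{lem:far} and~\ref{lem:view}, the gap between the acceptance probabilities is $O(\alpha)<1/4$, a contradiction.

\section{Time Versus Samples}

We prove Theorem~\ref{thm:gap}. H\"older's inequality gives, for every $I\subseteq[n]$,
\begin{equation}\label{eq:holder}
\sigma(p,m)\le\sum_{i\notin I}p_i+m^{-1/2}\Big(\sum_{i\in I}p_i^{2/3}\Big)^{3/4},\qquad
\eta(p,m)\le\sum_{i\notin I}p_i+\frac{\sqrt{|I|}}m,\qquad
\tau(p,m)\le\sqrt{\eta(p,m)}.
\end{equation}

For (a), let $m\ge2S^{4/3}$, and let $\delta$ attain $\tau(p,m)$. If $p_i\le1/(2S^2)$, then $S^2p_i^2\le p_i/2$. Otherwise, $S^2p_i^2\le2S^4p_i^3\le\lambda_i^3/4$. Hence $\sum_iS^2p_i^2\delta_i^4\le1$, and $\tau(p,m)\le\sigma(p,S)<\eps$. This is the first bound. For the second, $\lambda_i^2+u\ge2\lambda_i\sqrt u$ shows that an optimal $\gamma$ satisfies
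$$\tau^4\le\eta^2\le\sum_ip_i\gamma_i^2\le\frac1{2m\sqrt u}=\frac{\sqrt n}{2m^{3/2}},$$
which is less than $\eps^4$ for $m\ge n^{1/3}\eps^{-8/3}$. The third bound follows from (\ref{eq:holder}) with $I=[n]$.

For (b) and (c), let $\beta=4C\eps$, and fix a constant $P$ with $\beta^2\le P\le1/2$. Put
$$m_*=(P^2n/\beta^8)^{1/3},\qquad k=\lceil m_*^{3/2}\beta^2\rceil,\qquad k'=\lceil m_*^2\beta^4\rceil.$$
As $n\beta^4\to\infty$, we have $k\to\infty$, $k=o(k')$, and $k'=o(n)$. Let $p$ spread mass $1-P$ evenly over a head of $k$ elements, and mass $P$ evenly over a tail of $k'$ elements. Let $m\le m_*$. The sum of $\lambda_i^2+u$ over the tail is at most $3P^2/\beta^4$, so taking $\gamma_i=\beta^2/(2P)$ there gives $\eta\ge\beta^2/2$. The sum of $\lambda_i^3+u$ over the head is at most $2/\beta^4$, so taking $\delta_i=\beta/2$ there gives $\tau\ge\beta/4=C\eps$. By Theorem~\ref{thm:lower}, the class $\cN(p)$ requires time $\Omega(m_*)$.

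To get (b), let $\eps$ be a small constant and $P=\beta^2$. Then $m_*=\Theta(n^{1/3})$. Every $r\in\cN(p)$ has all but $O(\eps^2)$ of its mass on $k=O(\sqrt n)$ elements. The tester of \cite{VV} uses $O(1/\eps+\|r^-\|_{2/3}/\eps^2)$ samples, where $r^-$ is $r$ without its heaviest element and without its lightest elements of total mass up to $c\eps$, for an absolute constant $c>0$. This is $O(\sqrt k)=O(n^{1/4})$.

To get (c), note that by (\ref{eq:holder}), every $r\in\cN(p)$ has
$$S(r,\eps/C')=O\big((\sqrt k+P\sqrt{k'})/\eps^2\big)=O\big((P+o(1))\,m_*\big),$$
with constants that do not depend on $P$. If $P$ is small enough in terms of $C'$, then $C'S(r,\eps/C')$ is at most half of the lower bound $\Omega(m_*)$. Therefore $f(n,\eps)=\Omega(m_*)=\Omega(n^{1/3}\eps^{-8/3})$.

For (d), all constants may depend on $z$, and $p_i=\Theta(i^{-z})$. Define $k'$ and $k$ by $(k')^{2z-1}=m^2$ and $k^{z+1}=m^3(k')^{2-2z}$. Then $1\le k\le k'$. By (\ref{eq:holder}) with $I=\{i:i\le k'\}$,
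$$\eta=O\big((k')^{1-z}\big)\qquad\text{and}\qquad\sigma=\tilde O\big((k')^{1-z}+m^{-1/2}\big).$$
The second estimate gives the bound on $S$. In the program $\tau$, the elements $i>k$ contribute $O(\sqrt{\eta k^{1-z}})$ by Cauchy--Schwarz. The other elements contribute at most $m^{-3/4}(\sum_{i\le k}p_i^{1/3})^{3/4}$ by H\"older's inequality. Both bounds are $O((kk')^{(1-z)/2})$.

Conversely, we may assume that $n\ge2mk'$, since the relevant $m$ are bounded in terms of $\eps$. Taking $\gamma_i$ to be a small constant for $k'<i\le2k'$ gives $\eta=\Omega((k')^{1-z})$. Taking $\delta_i$ to be a small multiple of $(k/k')^{(z-1)/2}$ for $k<i\le2k$ then satisfies both constraints of $\tau$. Hence
$$\tau=\Theta\big((kk')^{(1-z)/2}\big)=\Theta\Big(m^{-\frac{2z-2}{2z-1}\cdot\frac{4z+3}{4z+4}}\Big).$$
This is always polynomially larger than $(k')^{1-z}=m^{-(2z-2)/(2z-1)}$, and it is polynomially larger than $m^{-1/2}$ exactly when $z^2<z+1$. In that range $\tau$ determines $T$, which proves (d).

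\newcommand{\etalchar}[1]{$^{#1}$}
\end{document}
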